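\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\xc}{{\rm xc}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{What short lists reveal about customers who sort and filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shop serves finitely many types of customers, each of whom applies threshold filters and stable sorts on $N$ real attributes and buys the first item. An analyst can offer any list of attribute profiles and observes exact market shares. We show that lists of up to $N+1$ items identify the distribution of procedures, and that shorter lists in general do not. We also find the exact threshold when some attributes are sorted in one direction only, and describe what every shorter length reveals. Testing the model is much harder for triples than for pairs. On a catalogue with three levels per attribute, pairs require $2^{O(N)}$ linear inequalities and triples at least $(2/3)^N N!$, auxiliary variables being allowed in both cases. The same lower bound holds for the quadratic assignment polytope.
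\end{abstract}

\section{Introduction}

Customers of an online shop rarely read the whole list of results. They remove some items with filters, rearrange the others with sorts, and look at the top. Oliva and Zahn \cite{OZ} show that any sequence of these operations reduces to a normal form, which acts like a rational preference. But customers differ in their procedures, and a seller may see only how often each item is bought. How long must the lists be for these shares to reveal the procedures in use?

For a single customer, lists of two items are enough. For a population they are not. Suppose everybody ranks sofas by width and breaks ties by firmness. In one town, half of the customers want wide and firm sofas, and half want narrow and soft ones. In another, half want wide and soft, and half want narrow and firm. Any two different sofas split both markets evenly. Now offer a sofa together with a narrower version and a softer version. The original is bought by half of the first town and by nobody in the second.

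We determine exactly how far this phenomenon goes. We assume that any attribute profile in $\RR^N$ can be listed, that there are finitely many customer types, and that filters are combined by intersection only. Let $h$ attributes be \emph{two-way}, like width, and let $v=N-h$ be \emph{one-way}, like rating, which everybody who uses it sorts in the same direction. The basic model of \cite{OZ} has $v=0$. The least $k$ such that lists of at most $k$ items identify every population is as follows (Theorem \ref{thm-threshold}).
\begin{center}
\begin{tabular}{l|l}
Customers & Threshold \\ \hline
sort on every attribute and do not filter & $h+\lfloor v/2\rfloor+1$ \\
sort on any attributes and do not filter & $h+\lceil v/2\rceil+1$ \\
sort and filter & $\min\{N+1,\ h+\lfloor v/2\rfloor+2\}$
\end{tabular}
\end{center}
So a two-way attribute costs one item and a one-way attribute half an item. Filters add up to $2N$ real parameters per customer, arbitrarily correlated with her sorts. Yet together they cost at most one item, and none when $v=0$.

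Below the threshold, we give explicit bases for what is revealed and what stays hidden about the sorts of the customers who accept any given box of alternatives. We also show that a population of $m$ types is identified by lists of at most $\lfloor\log_2m\rfloor+2$ items.

Finally, we ask how one can test whether shares come from sorting and filtering at all. On a catalogue with three levels per attribute, pairs can be tested by a linear program with $2^{O(N)}$ inequalities. For triples the data still have only $2^{O(N)}$ coordinates, but every linear description needs at least $(2/3)^NN!$ inequalities (Theorem \ref{thm-test}). Up to a factor $2^{O(N)}$, no such description is smaller than the one with a variable for each procedure.

\paragraph{Related literature}
In marketing, lexicographic rules and screening rules are estimated from the responses of individual subjects \cite{KJ,GA}. We use aggregate shares and impose no parametric form on the population.

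The closest work in decision theory concerns random utility. Suppose all attributes are one-way, and everybody sorts on all of them without filtering. Then pairs reveal how often each attribute has top priority within each set of attributes. These are the data of a random utility model whose alternatives are the attributes. That model is characterized by Falmagne \cite{Fal}, and by Fiorini \cite{Fio} through a flow network which we adapt. It is not identified for $N\geq4$, and this failure is analysed in \cite{Tur,CT}. In our terms, these results describe lists of length two for one class of customers.

Two algebraic results are also close. Varchenko and Gelfand \cite{VG} show that every function on the regions of a hyperplane arrangement in $\RR^N$ is a polynomial of degree at most $N$ in the indicators of the half-spaces. Combined with Lemma \ref{lem-lists} below, this gives the upper bound $N+1$ in the absence of filters. For complete one-way sorts, the algebra behind Theorem \ref{thm-basis} is Maltsev's description of the identities of upper triangular matrices \cite{Mal}, and our weight is the number of non-overlapping descents studied by Kitaev \cite{Kit}. What we add is the connection with lists, and one basis which handles reversed sorts, omitted sorts and filters together.

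Mao and Wu \cite{MW} show that mixtures of $m$ arbitrary rankings are identified from groups of $\lfloor\log_2m\rfloor+1$ comparisons. If one observes rankings of subsets, the subsets may need to be twice that size. Our result for few types rests on the same halving idea.

Our lower bound for testing follows the framework of Yannakakis \cite{Yan} and Fiorini et al.\ \cite{FMPTW}. Its key lemma extends an induction of Kaibel and Weltge \cite{KW} to large alphabets. It also shows that the quadratic assignment polytope, which has $N!$ vertices, has extension complexity at least $(2/3)^NN!$. The best published bound we know of for this polytope is $2^{\Omega(N)}$ \cite{AT}.

\section{Basic Setup and Market Shares}

We first recall the procedures of \cite{OZ}, and then say what the analyst observes.

\subsection{Filters, sorts and types}

The attributes are $\calA=\{1,\ldots,N\}$, with $N\geq1$, and the alternatives are the points of $X=\RR^N$. A \emph{list} is a finite sequence of distinct alternatives. A \emph{filter} keeps, in their order, the items with $x_a\geq\tau$, or those with $x_a\leq\tau$, for some $a\in\calA$ and $\tau\in\RR$. A \emph{sort} arranges the items by decreasing or increasing $x_a$. It is stable: tied items keep their order. The attributes $1,\ldots,h$ are two-way. The remaining $v=N-h$ are one-way, and are sorted in decreasing order only. Filters are unrestricted on all attributes.

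A \emph{procedure} is a composition of filters and sorts. The customer chooses the first item of its output, or nothing if the output is empty.

\begin{definition}[Words]
A \emph{word} on $I\subseteq\calA$ is a possibly empty sequence $(a_1,s_1)\ldots(a_m,s_m)$ of distinct attributes $a_j\in I$ with signs $s_j\in\{1,-1\}$, where one-way attributes have sign $1$. It is \emph{complete} if it uses all of $I$. We write $\Omega(I)$ for the set of words on $I$.

Under a word, an item $x$ \emph{beats} an item $y$ if $s_j(x_{a_j}-y_{a_j})>0$ for the first $a_j$ on which they differ. If there is no such $a_j$, the item listed earlier beats the other.
\end{definition}

A \emph{box} is a product of $N$ closed intervals, which may be unbounded. For a nonempty box $B$, let $I(B)$ be the set of attributes that are not constant on $B$. The \emph{hull} of a nonempty list is the smallest box containing it.

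By the normal form theorem of \cite{OZ}, every procedure equals one which filters first and then sorts at most once on each attribute. It therefore keeps the items in a box and ranks them by a word, which records the sorts from last to first. Sorts on attributes outside $I(B)$ have no effect, so we discard them.

\begin{definition}[Types]
A \emph{type} is either a pair $(B,w)$, with $B$ a nonempty box and $w\in\Omega(I(B))$, or the \emph{empty type}, which never buys. A \emph{sorter} is a type with $B=X$. A \emph{complete sorter} is a sorter whose word is complete.
\end{definition}

Different types behave differently: single items reveal $B$, and pairs inside $B$ reveal $w$.

\subsection{Populations and identification}

\begin{definition}[Data]
A \emph{population} is a finitely supported probability distribution on types. Its \emph{$k$-data} give the share of customers choosing $x$ from $l$, for every list $l$ of length at most $k$ and every $x\in l$. The \emph{threshold} of a class of types is the least $k\geq1$ such that distinct populations on that class have distinct $k$-data.
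\end{definition}

By a \emph{measure} we mean a finitely supported signed measure, and we write $\pair{f}{g}=\sum_z f(z)g(z)$. We write $f\perp V$ if this is zero for all $g\in V$. The $k$-data of a measure are defined by linearity. Suppose a nonzero measure has total mass zero and zero $k$-data. Then its positive and negative parts, normalized, are two populations with the same $k$-data and no type in common.

\section{What Lists of a Given Length Reveal}

Our first task is to translate the length of a list into the degree of a polynomial. We then find a basis adapted to this degree.

\subsection{Steps and comparisons}

Fix $I\subseteq\calA$, and let $*$ be an end symbol with sign $1$. A sequence of distinct attributes $a_1\ldots a_m$ has the \emph{steps}
\[ (\{a_1,\ldots,a_{j-1}\},a_j),\qquad 1\leq j\leq m+1,\qquad\text{where }a_{m+1}=*. \]
The \emph{position} of a step $(A,a)$ is $|A|+1$.

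\begin{definition}[Monomials]
For $A\subseteq I$ and $a\in(I\setminus A)\cup\{*\}$, let $\chi_{A,a}(w)$ be the sign of $a$ in $w$ if $(A,a)$ is a step of $w$, and $0$ otherwise. A \emph{monomial of degree $r$} is a product of $r$ such functions, with repetition allowed. For $r\geq0$ we define two spaces of functions on $\Omega(I)$:
\begin{itemize}
\item $V_r(I)$ is spanned by the monomials of degree at most $r$.
\item $W_r(I)$ is spanned by the monomials of degree less than $r$, and those of degree $r$ with a factor in position $1$.
\end{itemize}
For $I=\emptyset$ there is only one word, and we let both spaces be $\RR$ for all $r$.
\end{definition}

We omit $I$ when it is clear. Note that $V_{r-1}\subseteq W_r\subseteq V_r$ for $r\geq1$.

Whether $x$ beats $y$ depends on the two items only through $\varepsilon={\rm sign}(x-y)$ and $\eta$, where $\eta=1$ if $x$ is listed earlier and $\eta=-1$ otherwise. For nonzero $\varepsilon\in\{-1,0,1\}^I$, let $b_{\varepsilon,\eta}\colon\Omega(I)\to\{0,1\}$ be the indicator that $x$ wins. We call it a \emph{comparison}, with \emph{support} $\{a:\varepsilon_a\neq0\}$. Within a given list we also write it as $b_{xy}$.

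\begin{lemma}\label{lem-comp}
Let $I\neq\emptyset$ and $r\geq1$. The products of $r$ comparisons span $V_r$. The products of $r$ comparisons whose supports cover $I$ span $W_r$.
\end{lemma}
\pf For $D\subseteq I$ and $a\in D\cup\{*\}$, put $\phi_{D,a}=\sum_{A\subseteq I\setminus D}\chi_{A,a}$. This is the sign of $a$ if $a$ is the first symbol of $w*$ in $D\cup\{*\}$, and zero otherwise. A comparison with support $D$ therefore satisfies
\begin{equation}\label{eq-comp}
2b_{\varepsilon,\eta}=1+\sum_{a\in D}\varepsilon_a\phi_{D,a}+\eta\,\phi_{D,*}.
\end{equation}
Changing one sign at a time, we see that the comparisons with support $D\neq\emptyset$ span
\[ U_D={\rm span}\big(\{1\}\cup\{\phi_{D,a}:a\in D\cup\{*\}\}\big). \]
By M\"obius inversion the $\phi$'s and the $\chi$'s have the same span, and $\phi_{\emptyset,*}=1$. Hence $\sum_{D\neq\emptyset}U_D=V_1$, which gives the first claim.

The second span is the sum of the spaces $U_{D_1}\cdots U_{D_r}$ over nonempty sets $D_j$ covering $I$. Since $\phi_{I,a}=\chi_{\emptyset,a}$, the terms with $D_1=I$ already give $W_r$. Conversely, a product of generators in which some factor is $1$ lies in $V_{r-1}$. A product $\prod_j\phi_{D_j,a_j}$ is a sum of monomials $\prod_j\chi_{A_j,a_j}$ with $A_j\cap D_j=\emptyset$. Such a monomial is zero unless the $A_j$ are nested. In that case the smallest $A_j$ misses every $D_i$, so it is empty, and the monomial lies in $W_r$. \epf

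The next lemma says that any $r$ comparisons can be made against one common item.

\begin{lemma}\label{lem-lists}
Let $C$ be a nonempty bounded box, $I=I(C)$ and $r\geq0$. For a list $l$ in $C$ of length at most $r+1$ and $x\in l$, consider the indicator on $\Omega(I)$ that $x$ is ranked first.
\begin{itemize}
\item[$(i)$] These indicators span $V_r$. Lists whose coordinates are endpoints or midpoints of the sides of $C$ suffice.
\item[$(ii)$] Those for which $l$ has hull $C$ span $W_r$.
\end{itemize}
\end{lemma}
\pf The cases $I=\emptyset$ and $r=0$ are immediate, so assume neither holds. The indicator is $\prod_{y\neq x}b_{xy}$. If the hull is $C$, the supports of its factors cover $I$. Since factors may be repeated, Lemma \ref{lem-comp} places the indicators in the stated spaces.

Conversely, take a product of $r$ comparisons $b_{\varepsilon^j,\eta^j}$. As $b_{\varepsilon,-1}\leq b_{\varepsilon,1}$, we can delete factors until the $\varepsilon^j$ are distinct, without changing the product or the union of the supports. Let $[p_a,q_a]$ be the side of $C$ for $a\in I$. Set $x_a=q_a$ if no $\varepsilon^j_a$ is $-1$. Set $x_a=p_a$ if some $\varepsilon^j_a$ is $-1$ and none is $1$. Otherwise let $x_a$ be the midpoint. Let $y^j_a$ be $p_a$, $x_a$ or $q_a$ according as $\varepsilon^j_a$ is $1$, $0$ or $-1$.

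Then ${\rm sign}(x-y^j)=\varepsilon^j$, so these items are distinct. List $y^j$ after $x$ if $\eta^j=1$, and before $x$ otherwise. The given product is the indicator that $x$ is ranked first. If the supports cover $I$, both endpoints of every side occur, so the hull is $C$. Now apply Lemma \ref{lem-comp} again. \epf

\subsection{Separating filters from sorts}

Let $f$ be a measure on types and $C$ a nonempty bounded box. Write $w|_I$ for the word $w$ with the letters outside $I$ deleted. The sorts of the customers who accept all of $C$ are described by
\[ f^C=\sum_{B\supseteq C}\ \sum_w f(B,w)\,\delta_{w|_{I(C)}}, \]
which is a measure on $\Omega(I(C))$.

\begin{theorem}[Revealed information]\label{thm-reveal}
A measure $f$ on types has zero $k$-data if and only if $f^C\perp W_{k-1}(I(C))$ for every nonempty bounded box $C$. A measure $f$ on sorters has zero $k$-data if and only if $f\perp V_{k-1}(\calA)$.
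\end{theorem}
\pf The second statement follows from Lemma \ref{lem-lists}$(i)$. For the first, let $e_{l,x}$ be the indicator that a type accepts all of $l$ and ranks $x$ \emph{last}. The indicator that $(B,w)$ chooses $x$ from $l$ is
\[ 1_B(x)\prod_{y\in l,\ y\neq x}\big(1-1_B(y)\,b_{yx}(w)\big)=\sum_{l'}(-1)^{|l'|-1}e_{l',x}(B,w), \]
where $l'$ ranges over the sublists of $l$ containing $x$. By induction on the length, $f$ has zero $k$-data if and only if $\pair{f}{e_{l,x}}=0$ whenever $|l|\leq k$.

If $l$ has hull $C$, a box contains $l$ exactly when it contains $C$. So $\pair{f}{e_{l,x}}$ is the pairing of $f^C$ with the indicator that $x$ is ranked last. Reflecting $l$ through the centre of $C$ and reversing its order preserves the hull and exchanges last with first. The claim now follows from Lemma \ref{lem-lists}$(ii)$. \epf

One consequence is that seeing the customers' whole screens would teach the analyst nothing more.

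\begin{corollary}
The $k$-data of a population determine the distribution of the entire output list, for every input list of length at most $k$.
\end{corollary}
\pf The indicator that the output on $l$ is $(x^1,\ldots,x^j)$, with $j\geq1$, is
\[ \prod_{i\leq j}1_B(x^i)\cdot\prod_{\text{other }y\in l}(1-1_B(y))\cdot g(w),\qquad g=\prod_{i<j}b_{x^ix^{i+1}}. \]
Expanding gives terms $\pm1[C\subseteq B]\,g(w)$, where $C$ is the hull of a sublist containing all the $x^i$. If $j<k$, then $g\in V_{k-2}\subseteq W_{k-1}$. If $j=k$, the supports in $g$ cover $I(C)$, so again $g\in W_{k-1}$. By Theorem \ref{thm-reveal}, the mean of each term is determined. The empty output has the remaining probability. \epf

\subsection{Tests and switches}

We now describe $V_r$ and $W_r$ explicitly. Fix $I\neq\emptyset$.

A \emph{marked word} $u$ is a sequence of distinct attributes from $I$ in which some of the two-way letters are marked. It defines a measure $[u]$ on $\Omega(I)$: give the two-way letters independent uniform signs, and multiply each probability by the product of the signs of the marked letters. By Fourier expansion in the signs, the measures $[u]$ form a basis of all measures on $\Omega(I)$. For a monomial $M=\prod_j\chi_{A_j,a_j}$, we have $\pair{[u]}{M}=1$ if
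\begin{itemize}
\item[$(P_1)$] every $(A_j,a_j)$ is a step of $u$, and
\item[$(P_2)$] the two-way attributes occurring an odd number of times among the $a_j$ are exactly the marked letters of $u$.
\end{itemize}
Otherwise $\pair{[u]}{M}=0$.

\begin{definition}[Blocks and weight]
A marked word $u$ of length $m$ has the following \emph{blocks}, which occupy disjoint sets of positions.
\begin{itemize}
\item Each marked letter is a block of weight $1$.
\item Take the rightmost pair $ab$ of adjacent unmarked letters with $a>b$, and repeat strictly to the left of $a$. Each pair taken is a \emph{descent block}. Its weight is $2$ if $a$ is two-way, in which case so is $b$. Otherwise its weight is $1$.
\item If $u$ omits some attribute of $I$, it has an \emph{end block} of weight $1$, in positions $m+1$ and $m+2$.
\end{itemize}
Let $\wt(u)$ be the total weight. Let $\wt^+(u)=\wt(u)$ if some block occupies position $1$, and $\wt^+(u)=\wt(u)+1$ otherwise.
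\end{definition}

\begin{definition}[Tests and switches]
For each block, take the step $(A,a)$ of $u$ in the first position of the block, and raise $\chi_{A,a}$ to the weight of the block. The \emph{test} $t_u$ is the product of these powers.

To \emph{toggle} a descent block is to exchange its two letters. To toggle the end block is to append the least omitted attribute, unmarked. The \emph{switch} of $u$ is
\[ c_u=\sum_J(-1)^{|J|}[u_J], \]
where $J$ ranges over the sets of descent and end blocks, and $u_J$ is $u$ with the blocks in $J$ toggled.
\end{definition}

For instance, the difference between the two towns in the introduction is a multiple of $c_u$, where $u$ consists of two marked letters. Its weight is $2$, and its test is the product of the two signs for customers who rank by width and then by firmness.

\begin{theorem}[Basis]\label{thm-basis}
Let $I\neq\emptyset$ and $r\geq0$.
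\begin{itemize}
\item[$(i)$] The tests with $\wt(u)\leq r$ are a basis of $V_r$. The switches with $\wt(u)>r$ are a basis of the measures orthogonal to $V_r$.
\item[$(ii)$] The same holds for $W_r$, with $\wt^+$ in place of $\wt$.
\item[$(iii)$] Statement $(i)$ remains true when words and marked words are both required to be complete.
\end{itemize}
\end{theorem}
\pf Order the marked words with a given set of marked letters lexicographically. For this purpose each is followed by $*$, which is larger than every attribute.

\emph{The switches are independent.} A toggle decreases the symbol in the first position of its block. So $c_u$ equals $[u]$ plus a combination of smaller marked words with the same marked letters.

\emph{The tests are independent.} By $(P_1)$ and $(P_2)$, $\pair{[u]}{t_u}=1$. Suppose $\pair{[u']}{t_u}\neq0$. Then $u'$ has the same marked letters as $u$, and we claim that $u'\geq u$.

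Call a letter of $u$ \emph{tested} if it begins a block. The tested letters cut $u$ into possibly empty gaps. Each gap is increasing: an adjacent unmarked pair $ab$ with $a>b$ is a block unless $b$ begins one, so one of $a$ and $b$ is tested. By $(P_1)$, $u'$ has the tested letters in the same positions, and the same set of letters in each gap before the last. Its last gap has the same letters too if $u$ has an end block, and a subset of them if $u$ is complete. Rearranging an increasing gap, or ending early with $*$, cannot give a smaller word. This proves the claim, so the matrix $\pair{[u']}{t_u}$ is triangular with unit diagonal.

\emph{Detecting a switch requires its weight.} Suppose $\pair{c_u}{M}\neq0$ for a monomial $M$, and fix $J$ with $\pair{[u_J]}{M}\neq0$. We show that the number of factors of $M$ in the positions of each block is at least the weight of that block.

For a marked letter, this follows from $(P_1)$ and $(P_2)$ applied to $u_J$. Toggling any other block changes neither the marked letters nor the steps outside its positions. If $M$ had no factor in these positions, the terms of $\pair{c_u}{M}$ would cancel in pairs. So it has one. If the block has weight $2$, this factor is the step of an unmarked two-way letter of $u_J$. By $(P_1)$ and $(P_2)$ it occurs at least twice.

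Hence $M$ has degree at least $\wt(u)$. If $M$ has a factor in position $1$, its degree is at least $\wt^+(u)$. It follows that $c_u\perp V_r$ when $\wt(u)>r$. Since $\wt(u)\geq\wt^+(u)-1$, it also follows that $c_u\perp W_r$ when $\wt^+(u)>r$.

\emph{Counting.} By construction, $t_u$ lies in $V_{\wt(u)}$ and in $W_{\wt^+(u)}$. In both $(i)$ and $(ii)$ we have thus found independent elements of the space and independent elements of its annihilator, $|\Omega(I)|$ in total. They must be bases. For $(iii)$, note that switches of complete marked words involve only complete words, so the same argument applies. \epf

As an example, take two attributes, both two-way. There are $13$ sorters. One marked word has weight $0$, seven have weight $1$ and five have weight $2$. So pairs leave five dimensions of a population of sorters undetermined, and triples none.

\section{How Long Must the Lists Be?}

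By Theorems \ref{thm-reveal} and \ref{thm-basis}, the threshold depends on the largest possible weight. We compute it first, and then consider populations with few types.

\subsection{Arbitrary populations}

\begin{lemma}\label{lem-max}
Let $I=\calA$. The maximum of $\wt$ is $h+\lfloor v/2\rfloor$ over complete marked words, and $h+\lceil v/2\rceil$ over all marked words. The maximum of $\wt^+$ is
\[ K=\min\{N,\ h+\lfloor v/2\rfloor+1\}. \]
\end{lemma}
\pf Give each two-way attribute a budget of $1$. Give each one-way attribute, and the symbol $*$, a budget of $1/2$. Every block can pay for its weight from its own symbols, where those of the end block are $*$ and the least omitted attribute. This gives both upper bounds for $\wt$. To attain them, write the one-way attributes in decreasing order, followed by all two-way attributes, marked. For the second bound, omit one one-way attribute if $v$ is odd.

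If a block occupies position $1$, then $\wt^+(u)\leq h+\lceil v/2\rceil\leq K$. Otherwise the budget of the first letter is unused. For $v=0$ this gives $\wt(u)\leq h-1$, and for $v\geq1$ it gives $\wt(u)\leq h+\lfloor v/2\rfloor$. In both cases $\wt^+(u)\leq K$.

For $v=0$, the value $K=N$ is attained by marking all $N$ letters. For $v\geq1$, start with the smallest one-way attribute, and continue with the word of largest weight just constructed on the other attributes. No block occupies position $1$, so $\wt^+=h+\lceil(v-1)/2\rceil+1=K$. \epf

We need one observation about boxes. Given a measure $f$ and a nonempty box $B$, there is a bounded box $C\subseteq B$ with $I(C)=I(B)$ such that every box in the support of $f$ which contains $C$ also contains $B$. Indeed, pick a point of $B\setminus B'$ for each box $B'\not\supseteq B$ in the support. Add two points of $B$ which differ on all of $I(B)$, and take the smallest box containing these points. We say that $C$ \emph{represents} $B$. We write $f_B$ for the measure $f(B,\cdot)$ on $\Omega(I(B))$.

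\begin{theorem}[Thresholds]\label{thm-threshold}
The threshold is $h+\lfloor v/2\rfloor+1$ for complete sorters, $h+\lceil v/2\rceil+1$ for sorters, and
\[ \min\{N+1,\ h+\lfloor v/2\rfloor+2\} \]
for all types. For each class and each $k\geq1$ below its threshold, there are two populations with disjoint supports and the same $k$-data.
\end{theorem}
\pf For the two classes of sorters, a measure has zero $k$-data exactly when it is orthogonal to $V_{k-1}$, and it then has total mass zero. So Theorem \ref{thm-basis} and Lemma \ref{lem-max} give the result. It remains to show that the threshold for all types is $K+1$.

Let $k\geq K+1$, and let $f$ be the difference of two populations with the same $k$-data. Since $K$ is nondecreasing in $h$ and in $v$, the space $W_{k-1}(I)$ contains all functions on $\Omega(I)$, for every $I$. So $f^C=0$ for all $C$. If a nonempty box occurs in the support of $f$, take a maximal one $B$, and let $C$ represent it. Then $f^C=f_B\neq0$, a contradiction. Hence $f$ is carried by the empty type. Having total mass zero, it vanishes.

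Now let $k\leq K$. Choose $u$ on $\calA$ with $\wt^+(u)=K$, so that $c_u\perp W_{k-1}(\calA)$. Consider the measure on intervals
\[ \beta=\delta_{[0,3]}-\delta_{[0,2]}-\delta_{[1,3]}+\delta_{[1,2]}. \]
It has total mass zero, and it gives mass zero to the set of intervals containing any given point. Put
\[ f(B_1\times\cdots\times B_N,\ w)=c_u(w)\prod_{a\in\calA}\beta(B_a). \]
This measure is nonzero and has total mass zero. If some side of $C$ is a point, then $f^C=0$. Otherwise $f^C$ is a multiple of $c_u$. By Theorem \ref{thm-reveal}, $f$ has zero $k$-data. \epf

Comparing the last two formulas, filters raise the threshold by one when $v$ is even and positive. They leave it unchanged otherwise.

\begin{remark}
Oliva and Zahn also consider unions of filters. If these are allowed without restriction, no length suffices. For $J\subseteq\{1,\ldots,k+1\}$, take the procedure which keeps the items with $x_1\in\bigcup_{j\in J}[2j,2j+1]$ and does not sort. A list of at most $k$ items misses one of the $k+1$ intervals. So the uniform populations over even and over odd $|J|$ have the same $k$-data.
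\end{remark}

\subsection{Fewer types allow shorter lists}

\begin{theorem}[Few types]
If a population has fewer than $2^{k-1}$ types, then no other population has the same $k$-data. For $k\leq h$, this can fail with $2^{k-1}$ types.
\end{theorem}
\pf We first show that a nonzero measure $g\perp V_r(I)$ has at least $2^r$ positive atoms. For $r=0$, this holds because $g$ has total mass zero. For $r\geq1$, take two words in the support of $g$. Some $\chi_{A,a}$ separates them, and hence so does some comparison $b$. The measures $bg$ and $(1-b)g$ are nonzero, have disjoint supports and are orthogonal to $V_{r-1}$. The claim follows by induction.

Now let $k\geq2$, and suppose $f=\mu-\nu\neq0$ has zero $k$-data, where $\mu$ and $\nu$ are populations. It suffices to find $2^{k-1}$ positive atoms of $f$, since these are types of $\mu$.

Every nonempty box $B$ in the support satisfies $f_B\perp V_{k-2}(I(B))$. We prove this by downward induction on inclusion. If $C$ represents $B$, then $f^C$ is $f_B$ plus the images of the measures $f_{B'}$, for $B'\supsetneq B$, under $w\mapsto w|_{I(B)}$. These images are orthogonal to $V_{k-2}(I(B))$ by induction, because a comparison on $I(B)$ is also a comparison on $I(B')$. So is $f^C$, because $V_{k-2}\subseteq W_{k-1}$. Hence so is $f_B$.

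At least one nonempty box occurs in the support, since $f$ has total mass zero. If two occur, each contributes $2^{k-2}$ positive atoms. If only $B$ occurs, apply Lemma \ref{lem-lists}$(i)$ to a box representing $B$. This gives $f_B\perp V_{k-1}$, and hence $2^{k-1}$ positive atoms.

For the last statement, let $u$ consist of $k$ marked letters. By $(P_2)$, $[u]\perp V_{k-1}$. Its positive and negative parts have $2^{k-1}$ atoms each. \epf

\section{Testing the Model}

So far we have assumed that the shares come from some population. We now ask how this can be checked. We use the finite catalogue $X_0=\{-1,0,1\}^N$. Let $Q_k$ be the set of all $k$-data of populations, restricted to lists in $X_0$. Types have only finitely many behaviours on $X_0$, so $Q_k$ is a polytope. For fixed $k$ it has $2^{O(N)}$ coordinates.

\begin{definition}[Size of a linear test]
The \emph{extension complexity} $\xc(Q)$ of a polytope $Q$ is the least number of inequalities in a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $Q$.
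\end{definition}

We use the following consequence of Yannakakis's factorization theorem \cite{Yan,FMPTW}. Let $Q$ have dimension at least $1$. Take finitely many points $z_i\in Q$ and finitely many affine functions $L_j$ that are nonnegative on $Q$. Then $\{(i,j):L_j(z_i)>0\}$ is a union of at most $\xc(Q)$ \emph{rectangles}, that is, sets of the form $R\times S$.

\subsection{A bound on rectangles}

For a sequence $\sigma\in\calA^n$ and a sequence $Y=(Y_1,\ldots,Y_n)$ of subsets of $\calA$, put
\[ d(\sigma,Y)=|\{i:\sigma_i\notin Y_i\}|. \]
Let $\pi$ be the law of a random subset of $\calA$ containing each element independently with probability $2/3$. Let $\pi^n$ be its $n$-fold product.

\begin{lemma}\label{lem-rect}
If $R\times S$ contains no pair $(\sigma,Y)$ with $d(\sigma,Y)=1$, then
\[ \lambda(R,S):=\sum_{\sigma\in R}\pi^n\{Y\in S:d(\sigma,Y)=0\}\ \leq\ 1. \]
\end{lemma}
\pf We use induction on $n$. The case $n=0$ is trivial. Primes denote sequences of length $n-1$. For $Z\subseteq\calA$, define
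\begin{align*}
R_Z&=\{\sigma':(\sigma',a)\in R\text{ for some }a\in Z\},\\
S_Z&=\{Y':(Y',T)\in S\text{ for some }T\supseteq Z\}.
\end{align*}
If $a\in Z\subseteq T$, the last coordinate contributes nothing to $d$. So $R_Z\times S_Z$ contains no pair with $d=1$, and $\lambda(R_Z,S_Z)\leq1$ by induction.

Fix $(\sigma',Y')$ with $d(\sigma',Y')=0$, and put
\[ P=\{a:(\sigma',a)\in R\},\qquad\Lambda=\{T:(Y',T)\in S\},\qquad s=|P|. \]
Every $T\in\Lambda$ contains $P$, since otherwise $R\times S$ would contain a pair with $d=1$. The extensions of $(\sigma',Y')$ therefore contribute $\pi^{n-1}(Y')\,s\,\pi(\Lambda)$ to $\lambda(R,S)$.

On the other hand, $(\sigma',Y')\in R_Z\times S_Z$ whenever $Z=(T\setminus P)\cup E$ with $T\in\Lambda$ and $\emptyset\neq E\subseteq P$. Different pairs $(T,E)$ give different sets $Z$. Their total probability is
\[ \pi(\Lambda)\,\frac{1-(1/3)^s}{(2/3)^s}=\pi(\Lambda)\,\frac{3^s-1}{2^s}\ \geq\ s\,\pi(\Lambda). \]
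Here $3^s-1\geq s2^s$ holds with equality for $s=0,1,2$. It follows by induction for larger $s$, because $3s\geq2(s+1)$ when $s\geq2$. Multiplying by $\pi^{n-1}(Y')$ and summing over $(\sigma',Y')$, we obtain
\[ \lambda(R,S)\leq\sum_Z\pi(Z)\,\lambda(R_Z,S_Z)\leq1. \]
This completes the induction. \epf

\subsection{Pairs and triples}

\begin{theorem}[Size of tests]\label{thm-test}
Let $N\geq2$, with any division into two-way and one-way attributes. Then $\xc(Q_2)\leq(N+2)12^N$, while for every $k\geq3$,
\[ (2/3)^N\,N!\ \leq\ \xc(Q_k)\ \leq\ 2\cdot12^N\,N!. \]
The lower bound also holds if populations are restricted to sorters or to complete sorters.
\end{theorem}
\pf \emph{Pairs.} Words are the paths from $\emptyset$ to a sink in an acyclic network on the subsets of $\calA$. It has an edge from $A$ to $A\cup\{a\}$ for each $a\notin A$ and each allowed sign, and an edge from each $A$ to the sink. These are at most $(N+1)2^N$ edges.

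Boxes cut out $6^N$ nonempty subsets of $X_0$. Take one copy of the network for each, with a common sink. Join a new source to the start of each copy, and directly to the sink for customers who reject all of $X_0$. By (\ref{eq-comp}), the $2$-data of a type are a linear function of the edge indicators of its path. The unit flows are the convex hull of these indicator vectors, so $Q_2$ is a linear image of the set of unit flows. This needs one inequality per edge, and there are at most $6^N((N+1)2^N+1)+1\leq(N+2)12^N$ edges.

\emph{Upper bound for all $k$.} Use one nonnegative variable for each path. There are at most $\sum_{m=0}^N2^mN!/(N-m)!\leq\sqrt e\,2^NN!$ words, and hence at most $2\cdot12^NN!$ paths.

\emph{Lower bound.} The data of populations of sorters form the face of $Q_k$ on which every one-item list leads to a purchase. Passing to a face adds only equations. So it suffices to treat the polytope $Q$ of sorters or of complete sorters, which has dimension at least $1$.

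For $Y=(Y_1,\ldots,Y_N)$, put
\[ g_Y=\sum_{A\subsetneq\calA}\ \ \sum_{a\in\calA\setminus(A\cup Y_{|A|+1})}\chi_{A,a}\ \in V_1. \]
The function $(g_Y-1)^2$ is nonnegative and lies in $V_2$. By Lemma \ref{lem-lists}$(i)$ with $C=[-1,1]^N$, its population mean is a linear function $L_Y$ of the $3$-data on $X_0$. Thus $L_Y\geq0$ on $Q$.

For a permutation $\sigma$ of $\calA$, let $z_\sigma\in Q$ be the data of the sorter $(\sigma_1,1)\ldots(\sigma_N,1)$. Then
\[ L_Y(z_\sigma)=(d(\sigma,Y)-1)^2. \]
So the pairs $(\sigma,Y)$ with $d=0$ are covered by at most $\xc(Q)$ rectangles, none of which contains a pair with $d=1$. Give each such pair the mass $\pi^N(Y)$. Their total mass is $(2/3)^NN!$. By Lemma \ref{lem-rect}, each rectangle covers mass at most $1$. \epf

The last argument uses only the joint distribution of the attributes in two positions of a word. The \emph{quadratic assignment polytope} ${\rm QAP}_N$ records just this. It is the convex hull of the vectors $\big(1[\sigma_i=a]\,1[\sigma_j=b]\big)_{i,a,j,b}$, as $\sigma$ ranges over the permutations of $\calA$.

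\begin{corollary}
For $N\geq2$, we have $(2/3)^NN!\leq\xc({\rm QAP}_N)\leq N!$.
\end{corollary}
\pf The function $(d(\sigma,Y)-1)^2$ is quadratic in the indicators $1[\sigma_i=a]$. It therefore extends to a nonnegative affine function on ${\rm QAP}_N$, and the same covering argument applies. The upper bound is the number of vertices. \epf

\section{Conclusion}

When lists can be designed freely, market shares reveal a great deal about customers who sort and filter. Each additional item raises by one the degree of the observable moments. With threshold filters, the whole population is known at $N+1$ items, and sooner if enough attributes are sorted in one direction only. The same mechanism makes the model hard to test: the second moments, which become visible with three items, already force a linear description of factorial size.

Our results concern exact shares, and the lists we construct rely on ties between items. We have not determined how many purchases are needed to estimate a population, or what remains identifiable in a catalogue with few ties. The threshold for filters with a bounded number of unions is also open.

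\end{document}
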